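# Projection Complexity of Uncertain Multiobjective Optimization Problems with an Arbitrary Uncertainty Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient methods for an uncertain multiobjective optimization problem (UMOP) access the feasible set through Euclidean projections. This article determines how many projections are needed to solve the objective-wise worst-case counterpart of a UMOP. The uncertainty set $U$ may be any compact metric space, finite or infinite, provided that the gradients are Lipschitz in the scenario. The answer is governed by one explicit function $\tau_U$ of the packing numbers of $U$. For a fixed number of objectives and up to logarithmic factors, deterministic methods need exactly $\varepsilon^{-1/2}+\tau_U(\varepsilon)$ projections in the convex case and $\varepsilon^{-2}\tau_U(\varepsilon)$ in the nonconvex case. The lower bounds hold even when the objectives are completely known. For $d$ uncertain parameters, the two exponents are $\max\{\frac12,\frac{2d}{3d+2}\}$ and $2+\frac{2d}{3d+2}$, whereas the known general methods give $1$ and $3$.

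## 1. Introduction

Decisions in design and planning usually answer to several criteria and are taken before the data are known. Consider an operator who routes flows through a network, wants low cost and low delay, and knows only that prices and traffic lie in certain ranges. The admissible flows form a large polytope, so each projection onto it is a quadratic program. The uncertain data form a continuum described by a few parameters. Such a situation is modelled by the UMOP

$$P(U)=\Big\{\min_{x\in D}h(x,\xi):\ \xi\in U\Big\},\qquad h=(h_1,\dots,h_m):\mathbb R^n\times U\to\mathbb R^m .$$

Kuroiwa and Lee [1] and Ehrgott, Ide and Schöbel [2] associated with it the objective-wise worst-case counterpart

$$OWC_{P(U)}:\qquad \min_{x\in D}H(x),\qquad H_j(x)=\max_{\xi\in U}h_j(x,\xi).$$

Its weak Pareto optimal solutions are robust weakly efficient for $P(U)$ [2].

Graña Drummond and Iusem [3] introduced the projected gradient method for vector optimization. Kumar, Mahato and Ghosh [4] extended it to $OWC_{P(U)}$ with finite $U$ and left infinite uncertainty sets open. Their direction has the form

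$$t(x)=\operatorname{Proj}_D\Big(x-\beta\sum_{i,j}\lambda_{ij}\nabla h_j(x,\xi_i)\Big)-x .$$

This formula suggests one projection per iteration. However, the weights $\lambda_{ij}$ are multipliers of a minimax subproblem over $D$, and they depend on $D$. The experiments in [4] take them from the unconstrained subproblem instead. This raises the question of how many projections the uncertainty really costs, and how that cost depends on $U$.

Several general bounds are available. Smoothing [5] gives $O(\varepsilon^{-1})$ projections for structured convex problems. Thekumparampil et al. [6] obtained this bound for all Lipschitz convex functions and asked whether it can be reduced. Drusvyatskiy and Paquette [7] obtained $\tilde O(\varepsilon^{-3})$ for nonconvex composite problems. With $p$ scenarios, a classical cutting plane method for the weights solves one subproblem with $\tilde O(mp)$ projections. Without uncertainty, a known nonconvex objective requires $\Omega(\varepsilon^{-2})$ projections [8]. For finite maxima, bounds involving $\varepsilon^{-2/3}$ are known when queries to the objective are counted [9, 10].

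The closest algorithmic work concerns mismatched geometry. The papers [11–14] show that nested subsets of the $\ell_1$ ball admit only a few deep Euclidean cuts, and [13, 14] derive from this the rate $\tilde O(T^{-3})$ for smooth minimization. For finitely many affine scenarios, the dual of the above subproblem is of a similar kind, and the exponent $2/3$ below is the counterpart of that rate.

Let $N(s)$ be the largest number of points of $U$ at mutual distances at least $s$, and define

$$\tau_U(\delta)=\max\Big\{1,\ \sup_{s>0}\ \min\Big\{N(s),\ \big(\ln N(s)\big)^{1/3}\Big(\frac s\delta\Big)^{2/3},\ \frac s\delta\Big\}\Big\}.\tag{1.1}$$

This article proves that, for every compact $U$ and fixed $m$, the optimal number of projections is

$$\tilde\Theta\Big(\sqrt{\frac{LR^2}{\varepsilon}}+\tau_U\Big(\frac\varepsilon R\Big)\Big)\ \ \text{(convex)},\qquad\quad \tilde\Theta\Big(\frac{L\Delta}{\varepsilon^2}\,\tau_U(\varepsilon)\Big)\ \ \text{(nonconvex)}.\tag{1.2}$$

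Here $L$ is the smoothness constant, $R$ bounds the radius of $D$, and $\Delta$ bounds the possible decrease. The cost of uncertainty is therefore added in the convex case and multiplied in the nonconvex case. I know of no earlier characterization of this cost in terms of $U$.

Section 2 fixes the model and quotes three inequalities. Section 3 develops the algorithm and proves the upper bounds in (1.2), and Section 4 proves the lower bounds. Section 5 evaluates (1.2) for several uncertainty sets, and Section 6 concludes.

## 2. General concepts in uncertain multiobjective optimization and projection complexity

Norms are Euclidean, vector inequalities are componentwise, and gradients are taken in $x$. The letters $c_0,C>0$ denote absolute constants that may change from line to line. A tilde hides logarithmic factors.

Throughout, $D\subset\mathbb R^n$ is closed and convex, a point $x^0\in D$ is given, and $(U,d_U)$ is a nonempty compact metric space. The map $h$ is continuous, differentiable in $x$, and satisfies

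$$\|\nabla h_j(x,\xi)-\nabla h_j(x',\xi')\|\le L\|x-x'\|+d_U(\xi,\xi')\tag{2.1}$$

with $L>0$. The Lipschitz constant in $\xi$ is thus absorbed into the metric. Let $G\ge\operatorname{diam}U$ be a bound on the diameter of $\{\nabla h_j(x,\xi):j\le m,\ \xi\in U\}$ for all $x\in D$. It enters the estimates only through logarithms.

By (1.1), $\tau_U$ is nonincreasing, and

$$\tau_U(\delta)\le\max\{1,G/\delta\},\qquad \tau_U(\delta/\lambda)\le\lambda\,\tau_U(\delta)\quad(\lambda\ge1).\tag{2.2}$$

The direction subproblem of [4], with $\beta=1/L$, has the optimal value

$$\Omega(x)=\min_{t\in D-x}\Big\{\frac1L\Theta_x(t)+\frac12\|t\|^2\Big\},\qquad \Theta_x(t)=\max_{j,\xi}\big\{h_j(x,\xi)+\langle\nabla h_j(x,\xi),t\rangle-H_j(x)\big\}.$$

**Definition 2.1.** A point $x\in D$ is called

(i) *$\varepsilon$-weak Pareto optimal* if no $y\in D$ satisfies $H_j(y)<H_j(x)-\varepsilon$ for all $j$;

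(ii) *$\varepsilon$-critical* if $\Omega(x)\ge-\varepsilon^2/(2L^2)$.

Condition (ii) is the stopping test of [4], scaled so that it reads $\|\nabla h(x)\|\le\varepsilon$ for one smooth unconstrained objective.

**Definition 2.2.** An *algorithm* is a deterministic procedure that is given $h$, $U$, $x^0$ and the constants of the problem, and that learns about $D$ only by evaluating $\operatorname{Proj}_D$ at points of its choice. Fix $U,m,L,G$, and let $n$ be arbitrary.

(i) The *convex class* consists of the instances in which every $h_j(\cdot,\xi)$ is convex and $\|y-x^0\|\le R$ on $D$. The number $\Pi_{\rm c}(\varepsilon)$ is the least worst-case number of projections with which an algorithm finds an $\varepsilon$-weak Pareto optimal point.

(ii) The *nonconvex class* consists of the instances with $\min_j\{H_j(x^0)-H_j(y)\}\le\Delta$ on $D$. The number $\Pi_{\rm nc}(\varepsilon)$ is defined in the same way for $\varepsilon$-critical points.

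The logarithmic factors will be

$$\mathcal L_{\rm c}=\ln\Big(2+\frac{GR+LR^2}{\varepsilon}\Big),\qquad \mathcal L_{\rm nc}=\ln\Big(2+\frac{G^2+L\Delta}{\varepsilon^2}\Big).$$

For a nonempty compact $S\subset\mathbb R^n$ and a standard Gaussian vector $\mathbf g$, the Gaussian width and the Wills functional are

$$w(S)=\mathbb E\max_{u\in S}\langle\mathbf g,u\rangle,\qquad W(S)=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\operatorname{dist}(u,S)^2/2}\,du .$$

The width is additive under Minkowski sums and unchanged by taking convex hulls. It is at most $s\sqrt{2\ln N}$ for $N$ vectors of norm at most $s$, and at most $\sqrt k$ for a $k$-dimensional unit ball. The functional $W$ is monotone, translation invariant and subadditive under unions.

**Theorem 2.1.**

(a) (Grünbaum's inequality; see [15].) *For a log-concave probability density, every closed half-space containing the barycentre has probability at least $1/e$.*

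(b) (Šidák [16].) *For unit vectors $v_1,\dots,v_t$,*
$$\mathbb P\big(|\langle\mathbf g,v_i\rangle|\le1\text{ for all }i\big)\ge\prod_i\mathbb P\big(|\langle\mathbf g,v_i\rangle|\le1\big)\ge0.68^t .$$

(c) (McMullen [17]; see also Vitale [18].) *If $S$ is compact and convex, then $W(S)\le e^{w(S)}$.*

## 3. A projection-efficient method for $OWC_{P(U)}$

### 3.1. A subproblem covering the convex and nonconvex cases

Both cases will be reduced to

$$\min_{x\in D}F(x),\qquad F=g+\omega,\qquad g=\max_{j,\xi}\varphi_{j\xi},\qquad \omega(x)=\frac\mu2\|x-c\|^2,\tag{3.1}$$

where $c\in D$ and $\mu>0$. The functions $\varphi_{j\xi}$ are convex and satisfy the standing assumptions on $h_j(\cdot,\xi)$, with a constant $L_0\ge0$ in place of $L$. Write $\mathcal G(x)=\{\nabla\varphi_{j\xi}(x)\}$. For $x\in D$ this set has diameter at most $G$. A maximal $s$-separated subset of $U$ is an $s$-net, so $\mathcal G(x)$ contains an $s$-net of itself with at most $mN(s)$ points.

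A *minorant* is an affine function $a$ with $a\le g$ on $\mathbb R^n$. It gives the lower bound

$$q(a):=\min_D(a+\omega)\le\min_DF,$$

and the minimum defining $q(a)$ is attained at $\operatorname{Proj}_D(c-\nabla a/\mu)$. Finding good weights $\lambda_{ij}$ amounts to finding a minorant with large $q(a)$.

### 3.2. Centre of gravity rule for the trial gradient

The slope of such a minorant is located by a centre of gravity method. Centres of gravity of enlarged bodies have been used for cutting planes in [19]. Here the enlargement is Gaussian, so that the potential is the Wills functional.

For a compact convex set $\mathcal P$ and $r>0$, let $\pi_{\mathcal P,r}$ be the probability measure with density proportional to $\exp(-\operatorname{dist}(u,\mathcal P)^2/(2r^2))$. This density is log-concave.

**Lemma 3.1.** *Let $Q_0=\mathbb R^n$. For $i=1,\dots,t$, let $z_i$ be the barycentre of $\pi_{\mathcal P,r}$ conditioned on $Q_{i-1}$, let $v_i$ be a unit vector, and let $Q_i=\{u\in Q_{i-1}:\langle v_i,u-z_i\rangle\ge0\}$. If some $u^*$ satisfies $\langle v_i,u^*-z_i\rangle\ge r$ for all $i$, then*

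$$t\le14\ln W(\mathcal P/r)+7\operatorname{dist}(u^*,\mathcal P)^2/r^2 .$$

*Proof.* By scaling, assume $r=1$. Theorem 2.1(a) gives $\pi_{\mathcal P,1}(Q_t)\le(1-1/e)^t$.

Let $d=u^*-\operatorname{Proj}_{\mathcal P}(u^*)$ and $\Sigma=\{u:|\langle v_i,u\rangle|\le1\text{ for all }i\}$. Then $u^*+\Sigma\subset Q_t$ and $\operatorname{dist}(u^*+u,\mathcal P)\le\|u+d\|$. The symmetry of $\Sigma$ and Theorem 2.1(b) yield

$$W(\mathcal P)\,\pi_{\mathcal P,1}(Q_t)\ge e^{-\|d\|^2/2}(2\pi)^{-n/2}\int_\Sigma e^{-\|u\|^2/2}\cosh\langle u,d\rangle\,du\ge e^{-\|d\|^2/2}\,0.68^t .$$

The claim follows because $\ln\big(0.68/(1-1/e)\big)>1/14$. ∎

The next lemma bounds $W$ by covering at a coarse scale and chaining below it. The relation of $W$ to covering numbers and local widths was studied in general by Mourtada [20].

**Lemma 3.2.** *Let $\bar x\in D$, $\delta>0$, $T\ge2\tau_U(\delta)$ and $r=\delta\sqrt T$. There is a polytope $\mathcal P$ such that every point of $\operatorname{conv}\mathcal G(\bar x)$ is within $r\sqrt T$ of $\mathcal P$, and*

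$$\ln W(\mathcal P/r)\le CmT\ln(2+G/\delta).$$

*Proof.* Put $s_i=2^i\delta T$ for $i\ge0$, and let $S_i\subset\mathcal G(\bar x)$ be an $s_i$-net with at most $mN(s_i)$ points. The polytope $\mathcal P=\operatorname{conv}S_0$ has the first property, since $s_0=r\sqrt T$.

Let $J$ be the least index with $N(s_J)\le T$. As $N(s)=1$ for $s>G$, we have $J\le C\ln(2+G/\delta)$. For $i<J$, both $N(s_i)$ and $s_i/\delta$ exceed $\tau_U(\delta)$. Hence the middle term in (1.1) is at most $T$, that is,

$$s_i\sqrt{\ln N(s_i)}\le\delta T^{3/2}=rT .$$

Each point of $S_i$ is within $2s_i$ of a point of $S_{i+1}$. Therefore

$$\mathcal P\subset\operatorname{conv}S_J+\sum_{i<J}\operatorname{conv}V_i,$$

where $V_i$ consists of at most $mN(s_i)\le N(s_i)^m$ vectors of norm at most $2s_i$. It follows that $w(V_i)\le3\sqrt m\,rT$.

The set $\operatorname{conv}S_J$ has dimension $k\le mT$ and diameter at most $G$. It is covered by at most $(1+2G/r)^k$ balls of dimension $k$ and radius $r$. Subadditivity of $W$ and Theorem 2.1(c) give

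$$\ln W(\mathcal P/r)\le k\ln(1+2G/r)+\sqrt k+3\sqrt m\,TJ .$$

Since $r\ge\delta$, this proves the lemma. ∎

### 3.3. Algorithm (level method for subproblem (3.1))

The division into phases follows the accelerated level methods of Lan [21]. The idea of combining acceleration with a bound on the number of deep cuts is that of [13, 14].

**Step 1.** Choose $\zeta>0$. Let $a$ be the linearization at $c$ of a function $\varphi_{j\xi}$ that attains $g(c)$. Set $\bar x=\operatorname{Proj}_D(c-\nabla a/\mu)$ and $\Gamma=\Gamma_0:=g(\bar x)-a(\bar x)$.

**Step 2.** If $\Gamma\le\zeta$, return $\bar x$. Otherwise start a phase with

$$\ell=F(\bar x)-\frac\Gamma2,\quad \eta=\frac\Gamma{16},\quad \delta=\sqrt{2\eta\mu},\quad T=\Big\lceil2\tau_U(\delta)+\sqrt{L_0/\mu}\,\Big\rceil,\quad r=\delta\sqrt T .$$

Take $\mathcal P$ from Lemma 3.2, and set $Q=\mathbb R^n$, $X=\{\bar x\}$ and $\hat a=a$.

**Step 3.** Let $z$ be the barycentre of $\pi_{\mathcal P,r}$ conditioned on $Q$. Compute

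$$x=\operatorname{Proj}_D\Big(c-\frac1\mu\Big[\Big(1-\frac1T\Big)\nabla\hat a+\frac zT\Big]\Big),$$

and replace $X$ by $\operatorname{conv}(X\cup\{x\})$.

**Step 4.** Put $\psi(v)=\langle z,x-v\rangle+\frac{\mu T}2\|v-x\|^2$. Find $v\in\mathbb R^n$ and a minorant $b$ with

$$g(v)+\psi(v)\le\min_{\mathbb R^n}(b+\psi)+\eta .$$

**Step 5.** If $g(v)+\psi(v)+\omega(x)\ge\ell-\eta$, make a *serious step*: replace $\hat a$ by $(1-\frac1T)\hat a+\frac1Tb$. Otherwise make a *cut*: replace $Q$ by $\{u\in Q:\langle u-z,x-v\rangle\ge0\}$.

**Step 6.** If the phase has had $2T$ serious steps, set $a=\hat a$. If it has had more than $14\ln W(\mathcal P/r)+105T$ cuts, replace $\bar x$ by an $\eta$-minimizer of $F$ over $X$. In either case replace $\Gamma$ by $3\Gamma/4$ and go to Step 2. Otherwise go to Step 3.

**Comments on the algorithm.** The set $D$ is used only in Steps 1 and 3, through one projection each time. Step 4 is always solvable: take for $v$ the minimizer of $g+\psi$, and for $b$ the supporting function of $g$ at $v$ with slope $-\nabla\psi(v)$. The auxiliary problems in Steps 4 and 6 are strongly convex and are posed over $\mathbb R^n$ and over an explicit polytope.

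### 3.4. Convergence analysis of the algorithm

**Theorem 3.1.** *The algorithm returns $\bar x\in D$ with $F(\bar x)\le\min_DF+\zeta$ after at most*

$$Cm\Big(\sqrt{L_0/\mu}+\tau_U\big(\sqrt{\mu\zeta}\big)\Big)\ln\Big(2+\frac G{\sqrt{\mu\zeta}}\Big)\ln\Big(2+\frac{\Gamma_0}\zeta\Big)$$

*projections. If $\bar x_0$ is the point computed in Step 1, then $\Gamma_0\le G\|\bar x_0-c\|+\frac{L_0}2\|\bar x_0-c\|^2$.*

*Proof.* The bound on $\Gamma_0$ follows from the descent lemma at $c$ and $\operatorname{diam}\mathcal G(c)\le G$.

We show that $F(\bar x)-q(a)\le\Gamma$ at every visit to Step 2. Equality holds at the first visit. Suppose the inequality holds at the start of a phase, so that $q(a)\ge\ell-\Gamma/2$.

*Case 1: the phase ends with $2T$ serious steps.* Consider one such step, and let $\hat a^+$ be the new minorant. Steps 4 and 5 give

$$b(x)-\frac{\|\nabla b-z\|^2}{2\mu T}+\omega(x)=\min(b+\psi)+\omega(x)\ge\ell-2\eta .$$

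By Step 3, $x$ minimizes over $D$ the $\mu$-strongly convex function $y\mapsto\hat a^+(y)+\omega(y)-\frac1T\langle\nabla b-z,y-x\rangle$. Hence, for $y\in D$,

$$\begin{aligned}(\hat a^++\omega)(y)&\ge(\hat a^++\omega)(x)+\frac1T\langle\nabla b-z,y-x\rangle+\frac\mu2\|y-x\|^2\\&\ge(\hat a^++\omega)(x)-\frac{\|\nabla b-z\|^2}{2\mu T^2}.\end{aligned}$$

Therefore $q(\hat a^+)\ge(1-\frac1T)q(\hat a)+\frac1T(\ell-2\eta)$. After $2T$ serious steps,

$$q(\hat a)\ge\ell-2\eta-e^{-2}\Gamma/2\ge F(\bar x)-3\Gamma/4 .$$

*Case 2: the phase ends with too many cuts.* It suffices to show that $\min_XF<\ell$, since the new gap is then at most $\Gamma/2+\eta$.

Suppose that $\min_XF\ge\ell$. The optimality condition at the minimizer of $F$ over $X$ provides a minorant $b^*$ with $b^*+\omega\ge\ell$ on $X$. Put $u^*=\nabla b^*$. At every cut of the phase,

$$b^*(v)\le g(v)<\ell-\eta-\omega(x)-\psi(v)\le b^*(x)-\eta-\psi(v).$$

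This rearranges to

$$\langle u^*-z,x-v\rangle>\eta+\frac{\mu T}2\|x-v\|^2\ge r\|x-v\| .$$

So $v\ne x$, and $u^*$ satisfies every cut with margin $r$.

It remains to locate $u^*$. Let $\bar x$ be the point with which the phase began. Since $\bar x\in X$, we have $g(\bar x)-b^*(\bar x)\le F(\bar x)-\ell=\Gamma/2$. Let $\rho=\operatorname{dist}(u^*,\operatorname{conv}\mathcal G(\bar x))$. If $\rho>0$, take a unit vector $e$ with $\langle e,u^*-u\rangle\ge\rho$ for all $u\in\mathcal G(\bar x)$. For every $s>0$,

$$b^*(\bar x)+s\langle e,u^*\rangle\le g(\bar x+se)\le g(\bar x)+s\big(\langle e,u^*\rangle-\rho\big)+\frac{L_0s^2}2 .$$

Thus $s\rho\le\Gamma/2+L_0s^2/2$ for all $s>0$, which gives $\rho^2\le L_0\Gamma$. Since $r^2=\mu\Gamma T/8$ and $L_0/\mu\le T^2$, we obtain $\rho^2\le8Tr^2$. By Lemma 3.2,

$$\operatorname{dist}(u^*,\mathcal P)^2\le(\sqrt8+1)^2\,Tr^2\le15Tr^2 .$$

Lemma 3.1 now limits the number of cuts to $14\ln W(\mathcal P/r)+105T$, a contradiction.

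The invariant proves the accuracy of the output. By Lemma 3.2, a phase uses at most $CmT\ln(2+G/\delta)$ projections, where $\delta>\sqrt{\mu\zeta}/3$. There are at most $C\ln(2+\Gamma_0/\zeta)$ phases, and (2.2) completes the count. ∎

#### 3.4.1. Global complexity for $OWC_{P(U)}$

**Theorem 3.2.** *For every compact $U$,*

$$\Pi_{\rm c}(\varepsilon)\le Cm\,\mathcal L_{\rm c}^2\Big(\sqrt{\frac{LR^2}\varepsilon}+\tau_U\Big(\frac\varepsilon R\Big)\Big),\qquad \Pi_{\rm nc}(\varepsilon)\le Cm\,\mathcal L_{\rm nc}^2\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\tau_U(\varepsilon).$$

*In both cases the output $x$ also satisfies $H(x)\le H(x^0)$. In the nonconvex case, $h$ and its gradients are used at no more than $1+4L\Delta/\varepsilon^2$ points.*

*Proof.* *Convex class.* Apply Theorem 3.1 with

$$\varphi_{j\xi}=h_j(\cdot,\xi)-H_j(x^0),\qquad c=x^0,\qquad\mu=\varepsilon/R^2,\qquad\zeta=\varepsilon/2 .$$

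Then $L_0=L$ and $\Gamma_0\le GR+LR^2/2$, which gives the count. Let $x$ be whichever of $\bar x$ and $x^0$ has the smaller value of $F$. Then $g(x)\le F(x^0)=0$, so $H(x)\le H(x^0)$. Since $0\le\omega\le\varepsilon/2$ on $D$, also $g(x)\le\min_Dg+\varepsilon$. A point $y$ violating Definition 2.1(i) would have $g(y)<g(x)-\varepsilon$, which is impossible.

*Nonconvex class.* At the iterate $x^k$, apply Theorem 3.1 with

$$g(y)=\Theta_{x^k}(y-x^k),\qquad c=x^k,\qquad\mu=L,\qquad L_0=0,\qquad\zeta=\varepsilon^2/(4L).$$

Then $\min_DF=L\,\Omega(x^k)$, and the descent lemma gives

$$H_j(y)-H_j(x^k)\le F(y)\qquad\text{for all }j\text{ and }y.\tag{3.2}$$

If the returned point has $F(\bar x)\ge-\zeta$, then $\min_DF\ge-2\zeta$, and we stop at the $\varepsilon$-critical point $x^k$. Otherwise set $x^{k+1}=\bar x$. By (3.2), every $H_j$ then decreases by more than $\zeta$. So at most $1+\Delta/\zeta$ subproblems are solved.

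To bound $\Gamma_0$, let $s=\|\bar x_0-x^k\|$. Since $a(x^k)=0$, the projection inequality in Step 1 gives $a(\bar x_0)\le-Ls^2$. Hence $F(\bar x_0)\le Gs-Ls^2/2$. On the other hand, (3.2) and $H(x^k)\le H(x^0)$ give $F(\bar x_0)\ge-\Delta$. Consequently

$$Gs\le\frac{G^2}L+\frac{Ls^2}4\le\frac{G^2}L+\frac{Gs+\Delta}2,$$

so $\Gamma_0\le Gs\le2G^2/L+\Delta$. The count follows from $\sqrt{\mu\zeta}=\varepsilon/2$ and (2.2). ∎

## 4. Lower bounds on the number of projections

In this section all $m$ objectives are equal. The space is an orthogonal sum $Z\oplus Y$, and $x_Z,x_Y$ denote the components of $x$. The map $h$ is fixed in advance, and only $D$ is chosen adversarially.

An algorithm using fewer than $K$ projections is regarded as a rule producing points $q_1,q_2,\dots$, each a function of the earlier answers. Once it has stopped, the rule repeats the output. In particular, $q_K$ is the output.

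### 4.1. Realizing a norm by scenarios

**Lemma 4.1.** *Let $\tau=\tau_U(\delta)\ge10$ and $\dim Y=n_0:=\lfloor\tau/10\rfloor$. There is a $1$-Lipschitz map $\Phi:U\to Y$ such that*

$$\Psi(y):=\max_{\xi\in U}\langle\Phi(\xi),y\rangle\ge\frac{\delta\tau}{16\sqrt{\ln\tau}}\,\|y\|\qquad(y\in Y).$$

*Proof.* Choose $s$ such that all three terms in (1.1) are at least $\tau/2$. Then $N:=N(s)\ge5n_0$. Put

$$k=\min\{n_0,\lfloor\log_5(N/n_0)\rfloor\}\ge1,\qquad b=\lceil n_0/k\rceil\le\min\{n_0,2n_0/k\}.$$

Split $Y$ into $b$ orthogonal subspaces of dimension at most $k$. In each, take a $\frac12$-net of the unit sphere with at most $5^k$ points. This gives at most $N$ unit vectors $v_i$, and $\max_i\langle v_i,y\rangle\ge\|y\|/(2\sqrt b)$.

Assign to the $v_i$ distinct points $\xi_i$ of an $s$-separated subset of $U$, and set

$$\Phi(\xi)=\sum_i\max\{s/2-d_U(\xi,\xi_i),\,0\}\,v_i .$$

At most one summand is nonzero at any point, and each summand is $1$-Lipschitz. If summand $i$ is nonzero at $\xi$ and summand $i'\neq i$ is nonzero at $\xi'$, then

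$$\|\Phi(\xi)-\Phi(\xi')\|\le s-d_U(\xi,\xi_i)-d_U(\xi',\xi_{i'})\le d_U(\xi,\xi').$$

So $\Phi$ is $1$-Lipschitz, and $\Psi(y)\ge s\|y\|/(4\sqrt b)$.

It remains to check that $s^2/b\ge\delta^2\tau^2/(16\ln\tau)$. If $k=n_0$, then $b=1$, and this follows from $s\ge\delta\tau/2$. Otherwise $k\ge\ln N/(2\ln(5n_0))\ge\ln N/(2\ln\tau)$, and

$$\frac{s^2}b\ge\frac{s^2\ln N}{4n_0\ln\tau}\ge\frac{\delta^2(\tau/2)^3}{4n_0\ln\tau}\ge\frac{\delta^2\tau^2}{16\ln\tau}.\qquad∎$$

### 4.2. The convex case

The proof uses a resisting oracle and a chain, in the manner of [22, 23].

**Theorem 4.1.** *For every compact $U$,*

$$\Pi_{\rm c}(\varepsilon)+2\ge c_0\Big(\sqrt{\frac{LR^2}\varepsilon}+\frac{\tau_U(\varepsilon/R)}{\sqrt{\mathcal L_{\rm c}}}\Big).$$

*Proof.* Let $K=\Pi_{\rm c}(\varepsilon)+1$, and let $Z$ and $Y$ have dimension at least $2K+1$. We construct orthonormal vectors $f_0,\dots,f_K\in Z$ and $e_0,\dots,e_K\in Y$, and put

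$$B_t=\sum_{i<t}f_i+\frac{f_t+e_t}2,\qquad E=\sum_{i\le K}f_i,\qquad D_t=\operatorname{conv}\{B_0,\dots,B_t\},\qquad D=\operatorname{conv}(D_K\cup\{E\}).$$

Fix $f_0$, $e_0$ and $x^0=B_0$ in advance. On receiving $q_t$, choose $f_t$ and $e_t$ orthogonal to their predecessors and to $q_1,\dots,q_t$. Answer $x_t=\operatorname{Proj}_{D_t}(q_t)$. If $v=E$, or $v=B_l$ with $l>t$, then

$$\langle q_t-x_t,v-B_t\rangle=-\tfrac12\langle x_t,f_t-e_t\rangle=0 .$$

Hence $\langle q_t-x_t,v-x_t\rangle\le0$ for all $v\in D$, so $x_t=\operatorname{Proj}_D(q_t)$.

A feasible output $x$ therefore equals $x_K\in D_K$, and satisfies $\|x_Y\|\ge1/(2\sqrt{K+1})$. All of $D$ is within $\sqrt{K+1}$ of $x^0$. After dilation by $R/\sqrt{K+1}$, the set $D$ meets $Z$ and has radius at most $R$, while

$$\|x_Y\|\ge\frac R{2(K+1)} .$$

First take $h_j(x,\xi)=\frac L2\|x_Y\|^2$. Then $\min_DH_j=0$, and success forces $K+1\ge\sqrt{LR^2/(8\varepsilon)}$.

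Next let $\tau=\tau_U(\varepsilon/R)\ge10$, and suppose that $K+1<\tau/(32\sqrt{\ln\tau})$. Then $2K+1\le\lfloor\tau/10\rfloor$, so we may take $h_j(x,\xi)=\langle\Phi(\xi),x_Y\rangle$ from Lemma 4.1 with $\delta=\varepsilon/R$. Again $\min_DH_j=0$, but $H_j(x)=\Psi(x_Y)>\varepsilon$, a contradiction.

Finally, $\ln\tau\le\mathcal L_{\rm c}$ by (2.2), and the case $\tau<10$ is absorbed by the constant. ∎

### 4.3. The nonconvex case

As in [8], a concave quadratic drives the algorithm along a hidden feasible set. The new difficulty is that the scenarios control only a small space $Y$. This space must be reused at every stage, although the earlier queries may span it.

The construction has three kinds of points. The points $A_k$ and $E_k$ form a descent path $A_k\to E_k\to A_{k+T}$. Each $E_k$ is hidden behind decoys $B_{k,l}$, which have a penalized component in $Y$. The later stages are hidden behind a small ball in $Y$ attached to each $A_k$.

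**Lemma 4.2.** *Let $T,K\ge1$ be integers and $M=K+2T$. Assume that $\dim Z\ge T+2M$ and $\dim Y\ge2^{16}T\ln(8M^2)$. There is $x^0\in Z$ such that, for every algorithm using fewer than $K$ projections, some compact convex set $D\ni x^0$ has the following properties.*

(a) *Every $v\in D$ satisfies $\|v_Z\|^2\le2(K+3T)$.*

(b) *If the output $x$ lies in $D$, there is $x^+\in D\cap Z$ with $\|x^+-x\|^2\le3T$ and*

$$\langle x_Z,x^+-x_Z\rangle+16T^{3/2}\|x_Y\|\ge T/64 .\tag{4.1}$$

*Proof.* **The sets.** We use orthonormal vectors $f_i\in Z$ for $-T<i\le M$, and unit vectors $e_1,\dots,e_M\in Y$. The $f_i$ with $i\le0$ are fixed in advance. For integers $k\ge0$, let

$$\chi_k(i)=\begin{cases}1,& i\le k-T,\\ 17/16,& k-T<i\le k,\\ 1/2,& k<i\le k+T,\\ 0,& i>k+T,\end{cases}$$

and define

$$A_k=\sum_{i\le k}f_i,\qquad E_k=\sum_i\chi_k(i)f_i,\qquad B_{k,l}=\sum_{i<l}\chi_k(i)f_i+\frac{\chi_k(l)}2f_l+\frac{e_l}8 ,$$

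the last for $l\ge1$ with $k-T<l\le k+T$. Put $\gamma=1/(128\sqrt T)$. Let $D_t$ be the convex hull of the following *generators*:

- the points $A_k+y$ with $k\le t$, $y\in Y$ and $\|y\|\le\gamma/8$;
- the points $E_k$ with $k+T<t$;
- the points $B_{k,l}$ with $l\le t$.

The index $k$ is called the *position* of the generator. The set $D_t$ involves only the $f_i$ and $e_i$ with $i\le t$. Set $x^0=A_0$ and $D=D_M$. Property (a) holds because there are $K+3T$ coordinates along the $f_i$, all in $[0,17/16]$.

**The answers.** On receiving $q_t$, for $t\le M$, choose $f_t$ orthogonal to the earlier $f_i$ and to $q_1,\dots,q_t$. Let $D'_t$ be defined like $D_t$ with $e_t$ replaced by $0$, and put

$$x'_t=\operatorname{Proj}_{D'_t}(q_t),\qquad\nu'_t=q_t-x'_t .$$

Choose $e_t$ orthogonal to $\nu'_t$, to $\nu_s$ for $t-2T<s<t$, and to $e_s$ for $t-T<s<t$. Then answer $x_t=\operatorname{Proj}_{D_t}(q_t)$, and put $\nu_t=q_t-x_t$.

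Call the integer intervals $I=((b-1)T,bT]\subset[1,M]$ *blocks*. The $e_i$ within a block are orthonormal, so $u_I=T^{-1/2}\sum_{i\in I}e_i$ is a unit vector. We claim that the choices can be made so that

$$|\langle\nu_s,e_t\rangle|\le\gamma\|(\nu_s)_Y\|\quad(s<t),\qquad |\langle u_I,e_l\rangle|\le\gamma\quad(l\notin I).\tag{4.2}$$

Fewer than $3T$ orthogonality conditions are imposed on $e_t$. The admissible subspace of $Y$ therefore contains $n_1=\lceil2^{15}T\ln(8M^2)\rceil$ orthonormal vectors. Let $e_t$ be $n_1^{-1/2}$ times their sum with independent random signs. For every $u$ determined by the past,

$$\mathbb E\big[e^{\langle u,e_t\rangle}\,\big|\,\text{past}\big]\le e^{\|u\|^2/(2n_1)} .$$

By Chernoff's bound, each inequality in (4.2) fails with probability at most $2e^{-n_1\gamma^2/2}\le1/(4M^2)$. When $l$ precedes $I$, this is obtained by applying the conditional estimate successively to the $T$ vectors of the block. There are at most $2M^2$ inequalities, so some choice of signs satisfies them all. Fix such a choice.

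**The answers are projections onto $D$.** Write $x'_t$ as a convex combination of generators of $D'_t$. Let $\alpha$ be the total weight of those coming from the points $B_{k,t}$. Then $x'_t+\alpha e_t/8\in D_t$. Similarly, $x_t$ differs from a point of $D'_t$ by a multiple of $e_t$. Since $e_t\perp\nu'_t$, the two projection inequalities give

$$\langle\nu_t,\;x'_t+\alpha e_t/8-x_t\rangle\le0,\qquad\langle\nu'_t,\;x_t-x'_t\rangle\le0 .$$

Adding them and using $x'_t-x_t=\nu_t-\nu'_t$, we obtain

$$\|\nu_t-\nu'_t\|^2\le-\frac\alpha8\langle\nu_t-\nu'_t,e_t\rangle,\qquad\text{so}\qquad\|\nu_t-\nu'_t\|\le\frac\alpha8 .$$

Every generator has a nonnegative coordinate along $f_t$, and that of $B_{k,t}$ is at least $1/4$. Thus $\langle\nu'_t,f_t\rangle=-\langle x'_t,f_t\rangle\le-\alpha/4$. It follows that

$$\langle\nu_t,f_t\rangle\le-\alpha/8,\qquad|\langle\nu_t,e_t\rangle|\le\alpha/8 .\tag{4.3}$$

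Let $v$ be a generator of $D$, with position $k$, that is not a generator of $D_t$. It suffices to find $v'\in D_t$ with $\langle\nu_t,v-v'\rangle\le0$. Note that $\nu_t\perp f_i$ for $i>t$.

1. If $v=A_k+y$, take $v'=A_t+y$.
2. Suppose that $v$ is $E_k$ or $B_{k,l}$, and that $k-T\ge t$. Then its coordinates with $i\le t$ all equal $1$. Take $v'=A_t+y$, where $y\in Y$ maximizes $\langle\nu_t,y\rangle$ subject to $\|y\|\le\gamma/8$, and use (4.2).
3. Suppose that $v$ is $E_k$ or $B_{k,l}$, and that $k-T<t$. Then $t\le k+T$, and we take $v'=B_{k,t}$. If $v=B_{k,l}$, then $t<l<t+2T$, so $e_l\perp\nu_t$. In both cases (4.3) gives
$$\langle\nu_t,v-v'\rangle=\frac{\chi_k(t)}2\langle\nu_t,f_t\rangle-\frac18\langle\nu_t,e_t\rangle\le-\frac\alpha{32}+\frac\alpha{64}\le0 .$$

Hence $x_t=\operatorname{Proj}_D(q_t)$ for all $t$. In particular, a feasible output $x$ equals $x_K\in D_K$.

**The descent point.** Write $x=\sum_v\lambda_vv$ as a convex combination of generators of $D_K$. For a generator with position $k$, let $v^+=E_k$ if $v$ is of type $A$, and $v^+=A_{k+T}$ otherwise. Since $M=K+2T$, all these points lie in $D\cap Z$. Put $x^+=\sum_v\lambda_vv^+$.

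The vector $d_v=v^+-v_Z$ is supported on the indices in $(k-T,k+T]$, with entries in $[-1,1]$. Together with $\|x_Y\|\le1/8$, this gives $\|x^+-x\|^2\le3T$. Moreover,

$$\langle x_Z,x^+-x_Z\rangle=\frac12\sum_{v,v'}\lambda_v\lambda_{v'}\mathcal K(v,v'),\qquad\mathcal K(v,v')=\langle v'_Z,d_v\rangle+\langle v_Z,d_{v'}\rangle .$$

Let $v$ and $v'$ have positions $k\le k'$. The entries of $d_v$ are at least $-1/16$ on $(k-T,k]$ and at least $1/2$ on $(k,k+T]$, and likewise for $d_{v'}$. Therefore

$$\mathcal K(v,v')\ge-\frac{17T}{128}+\frac S2,\qquad S=\sum_{k<i\le k+T}\langle v',f_i\rangle+\sum_{k'<i\le k'+T}\langle v,f_i\rangle\ge0 .$$

So $\mathcal K\ge-3T/16$ always, and $\mathcal K\ge T/16$ whenever $S\ge T/2$. We have $\mathcal K\ge T/16$ in each of the following cases.

- If $k'-k\ge2T$, the first sum in $S$ equals $T$.
- If $v'=E_{k'}$, the first sum is at least $T/2$.
- If $v=E_k$ and $v'$ is of type $A$, then $S=s+(T-s)/2$ with $s=\min\{k'-k,T\}$.
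- If both are of type $A$, then $d_v$ and $d_{v'}$ are nonnegative, and the indices in $(k-T,k]$ contribute $T/16$ to $\langle v'_Z,d_v\rangle$.

In every remaining pair, the positions differ by less than $2T$ and one member is a decoy. Let $\bar\lambda$ be the maximum, over blocks $I$, of the total weight of the decoys $B_{k,l}$ with $l\in I$. Every $l\le K$ lies in a block. The decoys whose positions are within less than $2T$ of a given position have their indices $l$ in at most seven blocks. So the remaining ordered pairs have total weight at most $14\bar\lambda$, and

$$\langle x_Z,x^+-x_Z\rangle\ge\frac12\Big(\frac T{16}-\frac T4\cdot14\bar\lambda\Big)\ge\frac T{32}-2T\bar\lambda .$$

For a block $I$ attaining $\bar\lambda$, (4.2) gives

$$\|x_Y\|\ge\langle u_I,x_Y\rangle\ge\frac{\bar\lambda}{8\sqrt T}-\frac\gamma8,\qquad\text{that is,}\qquad16T^{3/2}\|x_Y\|\ge2T\bar\lambda-\frac T{64}.$$

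Adding the last two estimates proves (4.1). ∎

**Theorem 4.2.** *For every compact $U$, if $L\Delta/\varepsilon^2\ge C$, then*

$$\Pi_{\rm nc}(\varepsilon)\ge c_0\,\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\tau_U(\varepsilon)}{\mathcal L_{\rm nc}}\Big).$$

*Proof.* Put $\kappa=L\Delta/\varepsilon^2$, $\tau=\tau_U(\varepsilon)$ and $T=\lfloor c_1\tau/\ln(\tau\kappa)\rfloor$, where $c_1$ is a small absolute constant.

Suppose first that $T\ge1$, and let $K=T\lfloor2^{-15}\kappa\rfloor$. Then $K+2T\le\tau\kappa$. For small enough $c_1$,

$$\lfloor\tau/10\rfloor\ge2^{16}T\ln\big(8(K+2T)^2\big),\qquad\frac\tau{16\sqrt{\ln\tau}}\ge2^{11}T .$$

So the space $Y$ of Lemma 4.1, with $\delta=\varepsilon$, is large enough for Lemma 4.2. Take

$$h_j(x,\xi)=-\frac L2\|x_Z\|^2+\langle\Phi(\xi),x_Y\rangle,$$

which satisfies (2.1). Dilate the construction of Lemma 4.2 by $\lambda=128\varepsilon/(L\sqrt T)$. Then $\Psi(y)\ge2^{11}\varepsilon T\|y\|=16L\lambda T^{3/2}\|y\|$. By property (a),

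$$H_j(x^0)-\min_DH_j\le L\lambda^2(K+3T)=2^{14}\,\frac{\varepsilon^2}L\Big(\frac KT+3\Big)\le\Delta,$$

so the instance belongs to the nonconvex class.

Let $x$ be a feasible output of an algorithm using fewer than $K$ projections. Since $\Psi$ is positively homogeneous, (4.1) gives, for $\theta\in[0,1]$,

$$\Theta_x\big(\theta(x^+-x)\big)=-\theta\big(L\langle x_Z,x^+-x_Z\rangle+\Psi(x_Y)\big)\le-\frac{\theta L\lambda^2T}{64}.$$

With $\theta=1/192$,

$$\Omega(x)\le\lambda^2T\Big(-\frac\theta{64}+\frac{3\theta^2}2\Big)=-\frac{2\varepsilon^2}{3L^2}.$$

Thus $x$ is not $\varepsilon$-critical, and $\Pi_{\rm nc}(\varepsilon)\ge K\ge c_0\kappa T$.

Next we show that $\Pi_{\rm nc}(\varepsilon)\ge c_0\kappa$ for every $U$; this recovers the order obtained in [8]. Use Lemma 4.2 with $T=1$, dilated by $\lambda$, and the scenario-free objective

$$h_j(x,\xi)=\frac L2\big(\|x_Y\|^2-2^{-13}\|x_Z\|^2\big).$$

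Since $16s\le2^{-7}+2^{13}s^2$ for all $s$, inequality (4.1) gives $\Theta_x(x^+-x)\le-2^{-20}L\lambda^2$. Here $\Theta_x$ is linear, so a suitable constant $\theta$ gives $\Omega(x)\le-c_0\lambda^2$. Choose $\lambda$ to be a large constant multiple of $\varepsilon/L$, so that $x$ is not $\varepsilon$-critical. The instance is admissible whenever $L\lambda^2(K+3)\le\Delta$, which allows $K\ge c_0\kappa$.

Together, the two bounds give $\Pi_{\rm nc}(\varepsilon)\ge c_0\kappa\big(1+\tau/\ln(\tau\kappa)\big)$. Finally, $\ln(\tau\kappa)\le2\mathcal L_{\rm nc}$ by (2.2). ∎

Theorems 3.2, 4.1 and 4.2 establish (1.2).

## 5. Examples

In the examples, $m,L,R,\Delta$ and $G$ are fixed and $\varepsilon\to0$.

**Example 5.1 (finitely many scenarios).** If $U$ consists of $p$ points at mutual distance $G$, then

$$\tau_U(\delta)=\max\Big\{1,\ \min\big\{p,\ (\ln p)^{1/3}(G/\delta)^{2/3},\ G/\delta\big\}\Big\}.$$

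No $p$-point set of diameter at most $G$ has a larger value. This settles the setting of [4] for every $p$. The general orders $\varepsilon^{-1}$ and $\varepsilon^{-3}$ are reached only when $\ln p$ is of order $1/\varepsilon$, up to logarithmic factors.

**Example 5.2 ($d$ uncertain parameters).** Let $U\subset\mathbb R^d$ be compact with nonempty interior, so that $N(s)\asymp s^{-d}$ for small $s$. Up to logarithms, the first two terms in (1.1) balance at $s=\delta^{2/(3d+2)}$, where the third term is larger. Hence

$$\tau_U(\delta)=\tilde\Theta\big(\delta^{-2d/(3d+2)}\big).$$

For convex problems, one or two uncertain parameters therefore cost only logarithmic factors, while three raise the exponent from $1/2$ to $6/11$. For nonconvex problems, one parameter already raises it from $2$ to $12/5$. In particular, no deterministic rule for the weights that uses a bounded number of projections per iteration can keep the iteration bound $O(\varepsilon^{-2})$.

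**Example 5.3 (uncertain functions).** Suppose that $\ln N(s)\asymp s^{-\theta}$, as for the $1$-Lipschitz maps $[0,1]^\theta\to[0,1]$ in the uniform metric. For $\theta\le2$, the middle term in (1.1) is $O(\delta^{-2/3})$, and a suitable $s\asymp(\ln(1/\delta))^{-1/\theta}$ attains this order up to logarithms. For $\theta>2$, the last two terms balance at $s=\delta^{1/(1+\theta)}$.

The resulting optimal exponents of $1/\varepsilon$ are as follows.

| Uncertainty set | Convex | Nonconvex |
|---|---|---|
| fixed finite set | $1/2$ | $2$ |
| $d$ parameters | $\max\{\frac12,\frac{2d}{3d+2}\}$ | $2+\frac{2d}{3d+2}$ |
| $\ln N(s)\asymp s^{-\theta}$, $\theta\le2$ | $2/3$ | $8/3$ |
| $\ln N(s)\asymp s^{-\theta}$, $\theta>2$ | $\frac\theta{1+\theta}$ | $2+\frac\theta{1+\theta}$ |

## 6. Conclusions

The number of projections needed to solve $OWC_{P(U)}$ has been determined, up to logarithmic factors, for every compact uncertainty set. It depends on $U$ only through the function $\tau_U$. A convex problem pays this cost once. A nonconvex problem pays it, in the worst case, at each of its $\varepsilon^{-2}$ descent steps.

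The results have four limitations. The lower bounds concern deterministic algorithms and use a dimension that grows with $1/\varepsilon$. The dependence on $m$ and the logarithmic factors are not matched. The arithmetic cost of the barycentres and auxiliary problems is not counted, so no claim about running time is made. Finally, it remains open whether the optimal numbers of projections and of gradient evaluations can be attained simultaneously in the convex case.
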